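\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bZ{\mathbb Z}
\def\bT{\mathbb T}
\def\cB{\mathcal B}
\def\cE{\mathcal E}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf The Exact Convergence Rate of the Gaussian Regularized Shannon Sampling Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian regularized Shannon series reconstructs a function of bandwidth $0<\delta<\pi$ from its samples at the $2n$ nearest integers. For a suitable variance, its worst-case error on the Paley-Wiener space is known to be $O(n^{-1/2}e^{-(\pi-\delta)n/2})$. Under conditions that force $\delta<\pi/2$, Lin gave a lower bound of the order $n^{-3/2}e^{-(\pi-\delta)n/2}$. We determine the worst-case error over bandlimited functions of unit $L^p$ norm, for every fixed $0<\delta<\pi$ and $1\le p\le\infty$. It is found up to constant factors for all $n$ and all variances, and up to a factor $1+o(1)$ when $n$ and the variance tend to infinity independently. With the best variance, the error is asymptotic to $C_{p,\delta}\,n^{-3/4-1/(2p)}e^{-(\pi-\delta)n/2}$. In particular, the true rate on the Paley-Wiener space is $n^{-1}e^{-(\pi-\delta)n/2}$. The best variance is located up to an additive $o(1)$, and it contains a logarithmic term unless $p=2$. For $p=2$ and $p=\infty$ the asymptotic constants are elementary.
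\end{abstract}

\section{Introduction}

The Shannon series \cite{Shannon} recovers a bandlimited function from its samples at the integers, but its partial sums converge slowly. When the function is oversampled, damping the sinc kernel by a window makes the convergence exponential. A widely used window is the Gaussian, introduced by Wei \cite{Wei}. It gives the {\it truncated Gaussian regularized Shannon sampling series}
\begin{equation}\label{GR}
(S_{n,r}f)(t):=\sum_{j=-n+1}^n f(j)\sinc(t-j)e^{-\frac{(t-j)^2}{2r^2}},\quad t\in(0,1),
\end{equation}
where $n\ge1$, $r>0$ and $\sinc x:=\sin(\pi x)/(\pi x)$. We call $r^2$ the variance.

Throughout, $0<\delta<\pi$ and $1\le p\le\infty$ are fixed, $1/p+1/p'=1$, and
$$
a:=\pi-\delta,\qquad N:=n+\tfrac12 .
$$
We use the Fourier transform $\hat f(\xi)=\frac1{\sqrt{2\pi}}\int_\bR f(x)e^{-ix\xi}dx$, extended to tempered distributions, and the {\it Bernstein spaces}
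$$
\cB^p_\delta:=\big\{f\in L^p(\bR)\cap C(\bR):\supp\hat f\subseteq[-\delta,\delta]\big\}
$$
with the $L^p$ norm $\|\cdot\|_p$. Thus $\cB^2_\delta$ is the Paley-Wiener space. The worst-case errors of (\ref{GR}) are
$$
\cE_p(n,r,t):=\sup_{f\in\cB^p_\delta,\ \|f\|_p\le1}|f(t)-(S_{n,r}f)(t)|,\qquad \cE_p(n,r):=\sup_{0<t<1}\cE_p(n,r,t).
$$
We write $X\asymp Y$ if $X/Y$ lies between two positive constants depending only on $\delta$ and $p$, and $X\sim Y$ if $X/Y\to1$.

Following Qian \cite{Qian} and Micchelli, Xu and Zhang \cite{MXZ}, Lin and Zhang \cite{LinZhang} obtained
\begin{equation}\label{old}
\cE_2(n,r)=O\big(n^{-1/2}e^{-an/2}\big)\quad\mbox{for }r^2=(n-1)/a.
\end{equation}
Schmeisser and Stenger \cite{SS} had reached the same order for bounded functions, with a slightly different truncation, by contour integration; see also \cite{TSM}. In the other direction, the main theorem of Lin \cite{Lin} is a lower bound for $\cE_2(n,r)$ whose main term has the order $r^{-3}e^{-a^2r^2/2}$. It requires $\delta<\pi/2$, $r^2\le(n-1)/a$ and further conditions on $\delta$ and $r$. At $r^2=(n-1)/a$ it has the order $n^{-3/2}e^{-an/2}$, which is smaller than (\ref{old}) by a factor $n$.

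Chen and Zhang \cite{CZ19} later showed that the constant $1/2$ in the exponent of (\ref{old}) is optimal for the Gaussian window. Kircheis, Potts and Tasche \cite[Theorem 3.1]{KPT} gave the upper bound $2\sqrt2\,(\pi an)^{-1/2}e^{-an/2}$ for $r^2=n/a$, and conjectured that this variance yields the fastest decay \cite[Conjecture 3.3]{KPT}. Other windows achieve larger exponents \cite{KPT,CZ26}, and the optimal rate among all methods was found by Huang and Zhang \cite{HZ}. For the Gaussian window itself, the recent papers \cite{CZ26,HZ} still quote (\ref{old}), and to our knowledge the correct power of $n$ has not been identified.

We determine this power, together with the asymptotic constant and the best variance. Let $|\cdot|_s$ be the $\ell^s$ norm on $\bR^3$. Put $\gamma_p:=(\frac1{2\pi}\int_0^{2\pi}|\sin\theta|^pd\theta)^{1/p}$, with $\gamma_\infty:=1$, and
\begin{equation}\label{Lambda}
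\Lambda_p(q):=\sup\big\{|h(0)|:h\in\cB^p_\delta,\ \|h+qh(\cdot+1)\|_p\le1\big\},\quad 0\le q\le1.
\end{equation}
The function $\Lambda_p$ is positive and continuous, and it is elementary for $p=2,\infty$ (Lemma \ref{LemL}). With $x_+:=n+1-t$ and $x_-:=n+t$, set
\begin{equation}\label{ab}
\alpha_p(r):=\sqrt{\frac2\pi}\,\frac{e^{-a^2r^2/2}}{\gamma_p\,ar\,(4\pi ar^2)^{1/p}},\qquad
\beta_\pm:=\Lambda_p\big(e^{-n/r^2}\big)\frac{e^{-x_\pm^2/(2r^2)}}{\pi x_\pm}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{Main}
Fix $0<\delta<\pi$ and $1\le p\le\infty$. For all $n\ge1$ and all $r>0$,
\begin{equation}\label{order}
\cE_p(n,r)\asymp\frac{e^{-a^2r^2/2}}{(1+r)^{1+2/p}}+\frac{e^{-n^2/(2r^2)}}{n}.
\end{equation}
Moreover, as $\min\{n,r\}\to\infty$, uniformly in $t\in(0,1)$,
\begin{equation}\label{asym}
\cE_p(n,r,t)\sim\sin(\pi t)\,\big|(\alpha_p(r),\beta_+,\beta_-)\big|_{p'}.
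\end{equation}
\end{theorem}

No relation between $n$ and $r$ is assumed. The number $\alpha_p(r)$ measures the error caused by the window, and $\beta_\pm$ measure the two discarded tails. In \cite{Lin} the tails are subtracted from the first error, so the bound is useful only when they are small. Formula (\ref{asym}) shows that, in the worst case, the three errors add up like functions with disjoint supports. This allows us to optimize over all $r>0$. Define
$$
\varrho_n:=n^{-\frac34-\frac1{2p}}e^{-aN/2},\qquad A:=\frac{1}{\gamma_p(4\pi)^{1/p}}\sqrt{\frac2{\pi a}},\qquad B:=\frac{\Lambda_p(e^{-a})}\pi,
$$
$$
\Psi(\sigma):=\max_{|\tau|\le1/2}\cos(\pi\tau)\,\big|(Ae^{-\sigma/2},Be^{\sigma/2+a\tau},Be^{\sigma/2-a\tau})\big|_{p'},\quad\sigma\in\bR.
$$

\begin{theorem}\label{Opt}
Fix $0<\delta<\pi$ and $1\le p\le\infty$. For a sequence $r_n>0$, let
$$
\sigma_n:=a^2r_n^2-aN-\Big(\frac12-\frac1p\Big)\log n .
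$$
Then $\cE_p(n,r_n)/\varrho_n$ tends to $\Psi(\sigma)$ if $\sigma_n\to\sigma\in\bR$, and to $\infty$ if $|\sigma_n|\to\infty$. The function $\Psi$ has a unique minimizer $\sigma_*$, and
$$
\inf_{r>0}\cE_p(n,r)\sim\Psi(\sigma_*)\varrho_n,\quad n\to\infty.
$$
We have $\cE_p(n,r_n)\sim\Psi(\sigma_*)\varrho_n$ if and only if $\sigma_n\to\sigma_*$. If $p'a^2\le2\pi^2$, which holds for every $\delta$ when $p\ge2$, then
\begin{equation}\label{closed}
\sigma_*=\log\frac{A}{2^{1/p'}B},\qquad\Psi(\sigma_*)=2^{\frac3{2p'}}\sqrt{AB}.
\end{equation}
\end{theorem}

For signals of finite energy and for bounded signals, this takes the following form.

\begin{corollary}\label{Cor}
Fix $0<\delta<\pi$, and let $D:=\frac{4a}{\pi(1-e^{-2a})}\arctan\frac{\tanh(a/2)}{\tan(a/2)}$ and $M:=|1+e^{-a+i\delta}|$. As $n\to\infty$,
$$
\inf_{r>0}\cE_2(n,r)\sim\frac{\sqrt2\,D^{1/4}}{\pi\sqrt a}\,\frac{e^{-aN/2}}{n},\qquad
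\inf_{r>0}\cE_\infty(n,r)\sim\frac{2^{7/4}}{\pi^{3/4}a^{1/4}M^{1/2}}\,\frac{e^{-aN/2}}{n^{3/4}}.
$$
A sequence $r_n$ attains these asymptotics if and only if, respectively,
$$
r_n^2=\frac Na-\frac{\log D}{2a^2}+o(1),\qquad r_n^2=\frac Na+\frac1{2a^2}\log\frac{\pi M^2n}{2a}+o(1).
$$
For each fixed $k\ge0$,
\begin{equation}\label{classical}
\cE_2\Big(n,\sqrt{\frac{n-k}a}\,\Big)\sim\frac{\sqrt{1+De^{-(2k+1)a}}}{\pi\sqrt a}\,\frac{e^{-a(n-k)/2}}{n},
\end{equation}
and the ratio of this error to $\inf_{r>0}\cE_2(n,r)$ has a finite limit strictly greater than $1$.
\end{corollary}

The case $k=1$ of (\ref{classical}) shows that the upper bound (\ref{old}) and the lower bound of \cite{Lin} each miss the true order by a factor $\sqrt n$. The optimality of (\ref{old}) asserted in \cite{Lin} therefore holds for the exponential factor only. The case $k=0$ settles the conjecture of \cite{KPT} in the worst-case sense: the variance $n/a$ gives the best possible order on $\cB^2_\delta$, although never the best constant. For $p\ne2$, by (\ref{order}), a variance $n/a+O(1)$ loses a factor of the order $n^{|1/4-1/(2p)|}$. For bounded signals, the logarithmic correction thus improves $n^{-1/2}$ to $n^{-3/4}$ with the same samples.

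The bounds in \cite{Lin} have explicit constants. We also give explicit bounds, with no restriction on the parameters. Note that $\alpha_2(r)=e^{-a^2r^2/2}/(\pi a^{3/2}r^2)$.

\begin{theorem}\label{Expl}
Let $0<\delta<\pi$, $n\ge1$, $r>0$ and $\nu:=2a\delta r^2$. Then
\begin{align}
\cE_2(n,r)&\ge\sqrt{1-e^{-\nu}}\,\Big[\frac{\alpha_2(r)}{(1+a^{-2}r^{-2})^2}-\Big(\frac2\pi\Big)^{3/2}\frac{e^{-N^2/(2r^2)}}{\sqrt a\,rN\cos(\delta/2)}\Big],\label{low}\\
\cE_2(n,r)&\le\sqrt{1+2\nu e^{-\nu}}\,\alpha_2(r)+\Big(\frac2\pi\Big)^{3/2}\sqrt{\tan(\delta/2)}\,\frac{e^{-n^2/(2r^2)}}{n}.\label{up}
\end{align}
In particular, $\cE_2(n,\sqrt{n/a})\le1.14\,a^{-1/2}n^{-1}e^{-an/2}$.
\end{theorem}

In the range $r^2\le N/a$, which contains that of \cite{Lin}, the subtracted term in (\ref{low}) is at most $\sqrt{8\pi}\,\alpha_2(r)/(ar)$, because $\cos(\delta/2)\ge a/\pi$. There the lower bound is $(1-O(1/r))\alpha_2(r)$ as $r\to\infty$.

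Section 2 contains the proofs. Section 3 compares Theorem \ref{Expl} numerically with the bounds in \cite{Lin}.

\section{Proof of Theorems \ref{Main}, \ref{Opt} and \ref{Expl}}

Write $g(x):=e^{-x^2/(2r^2)}$, $G(x):=g(x)/x$ and $y:=ar^2$. The letter $C$ denotes constants depending only on $\delta$ and $p$, and $C_0$ is the space of continuous functions on $\bR$ that vanish at infinity. Integrals without limits are over $\bR$. As in \cite{Qian,Lin}, we split $f-S_{n,r}f=E_1f+E_2f$, where
\begin{align}
(E_1f)(t)&:=f(t)-\sum_{j\in\bZ}f(j)\sinc(t-j)g(t-j),\nonumber\\
(E_2f)(t)&:=\frac{(-1)^n\sin\pi t}{\pi}\sum_{k\ge0}(-1)^k\big[G(x_++k)f(n+1+k)+G(x_-+k)f(-n-k)\big].\label{E2}
\end{align}
If a linear functional on $\cB^p_\delta$ is real on real functions, then its norm can be computed on real functions, since $f$ may be replaced by $\re(e^{i\theta}f)$. We use the following classical facts; see \cite[Chapters 6 and 11]{Boas} and \cite[Chapter II]{Garnett}. Here $H^p$ is the Hardy space of the upper half-plane.

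\begin{itemize}
\item[(F1)] Each $f\in\cB^p_\delta$ is entire, with $\|f\|_\infty\le C\|f\|_p$ and $\|f(\cdot+is)\|_p\le e^{\delta|s|}\|f\|_p$ for $s\in\bR$. In particular $e^{i\delta z}f(z)\in H^p$. If $p<\infty$, then $f\in C_0$.
\item[(F2)] Multiplying $\hat f$ by a function that is smooth near $[-\delta,\delta]$ amounts to convolving $f$ with a Schwartz function. It is therefore a bounded operation on $\cB^p_\delta$.
\item[(F3)] If $F\in H^p$, then $\supp\hat F\subseteq[0,\infty)$. A conformal map onto the disc takes $F(z)(1-i(z-t)/y)^{2/p}$ into the Hardy space of the disc, so this function is the Poisson integral of its boundary values.
\end{itemize}

Put
$$
P(x):=\frac{y}{\pi((x-t)^2+y^2)},\qquad\vartheta(x):=\frac2p\arctan\frac{x-t}y,\qquad\Phi(x):=\delta x+at-\vartheta(x).
$$
Then $\int P=1$, $|P'|\le P/y$, $|\vartheta'|\le2/y$, and $(1-i(x-t)/y)^{2/p}=(\pi yP)^{-1/p}e^{-i\vartheta}$. By (F3) and H\"older's inequality, every $F\in H^p$ satisfies
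\begin{equation}\label{Hardy}
(4\pi y)^{1/p}F(t+iy)=\int FP^{1/p'}e^{-i\vartheta},\qquad|F(t+iy)|\le(4\pi y)^{-1/p}\|F\|_p.
\end{equation}
This is valid for all $t\in\bR$ and $y>0$. Define a functional of norm at most $2\gamma_p$ on $L^p$ by
$$
Uf:=2\gamma_p\int fP^{1/p'}\sin\Phi .
$$

We first find the leading part of $E_1$. The contour integral is that of \cite{SS,TSM}; we evaluate it at the saddle point instead of bounding it.

\begin{lemma}\label{LemE1}
For real $f\in\cB^p_\delta$, $t\in(0,1)$ and $r\ge1$,
$$
\big|(E_1f)(t)-\sin(\pi t)\alpha_p(r)Uf\big|\le Cr^{-1}\sin(\pi t)\alpha_p(r)\|f\|_p.
$$
\end{lemma}
\begin{proof}
The residues of $\frac{f(z)g(z-t)}{(z-t)\sin\pi z}$ sum to $(E_1f)(t)/\sin\pi t$. Integrate over rectangles with horizontal sides on $\im z=\pm y$ and vertical sides through large half-integers. Since $f$ is bounded in the strip, the contribution of the vertical sides tends to zero. The integrals over $\bR\pm iy$ are complex conjugates, so
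$$
(E_1f)(t)=-\frac{\sin\pi t}\pi\im\int_{\bR+iy}\frac{f(z)g(z-t)}{(z-t)\sin\pi z}\,dz.
$$
Let $F(z):=e^{i\delta z}f(z)$ and $z=t+x+iy$. We have $1/\sin\pi z=-2ie^{i\pi z}/(1-e^{2\pi iz})$, and the choice $y=ar^2$ gives $e^{iaz}g(z-t)=e^{iat}e^{-a^2r^2/2}g(x)$. Hence
$$
(E_1f)(t)=\frac{2\sin\pi t}{\pi y}e^{-a^2r^2/2}\im\Big(e^{iat}\int\frac{F(z)}{(1-ix/y)(1-e^{2\pi iz})}\,g(x)\,dx\Big).
$$
By (\ref{Hardy}) and Cauchy's estimate on discs of radius $y/2$, we have $|F|+y|F'|\le Cy^{-1/p}\|f\|_p$ on $\bR+iy$. The fraction under the integral thus differs from $F(t+iy)$ by at most $Cy^{-1/p}(|x|/y+e^{-2\pi y})\|f\|_p$. As $\int g=\sqrt{2\pi}\,r$ and $\int|x|g=2r^2$, the integral equals
$$
\sqrt{2\pi}\,r\,\big[F(t+iy)+O(r^{-1}y^{-1/p}\|f\|_p)\big].
$$
Finally, (\ref{Hardy}) gives $\im(e^{iat}F(t+iy))=(4\pi y)^{-1/p}Uf/(2\gamma_p)$.
\end{proof}

We turn to the tails. For $0\le q\le1$, the function $1+qe^{i\xi}$ has no zero on $(-\pi,\pi)$. By (F2), each $f\in\cB^p_\delta$ equals $h+qh(\cdot+1)$ for a unique $h\in\cB^p_\delta$. Set $L_qf:=h(0)$. Then $\|L_q\|=\Lambda_p(q)$, and $L_qf=\sum_{k\ge0}(-q)^kf(k)$ if $q<1$.

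\begin{lemma}\label{LemL}
There are Schwartz functions $\kappa_q$ such that $L_qf=\int f\kappa_q$. The map $q\mapsto L_q$ is norm continuous on $[0,1]$, and $\Lambda_p>0$ there. For $0\le q<1$,
$$
\Lambda_2(q)^2=\frac{2}{\pi(1-q^2)}\arctan\Big(\frac{1-q}{1+q}\tan\frac\delta2\Big),\qquad\Lambda_\infty(q)=\frac1{|1+qe^{i\delta}|}.
$$
\end{lemma}
\begin{proof}
Fix $\chi\in C_c^\infty(-\pi,\pi)$ equal to $1$ near $[-\delta,\delta]$. The multiplier $\chi(\xi)/(1+qe^{i\xi})$ depends continuously on $q$ in the Schwartz topology, which gives the first two claims. Clearly $L_q\ne0$. By Plancherel's theorem, $\Lambda_2(q)^2=\frac1{2\pi}\int_{-\delta}^\delta|1+qe^{i\xi}|^{-2}d\xi$, and this integral has the stated value.

For $p=\infty$, the function $h(x)=e^{i\delta x}$ gives the lower bound. For the upper bound, let $h\in\cB^\infty_\delta$ be real and normalized so that $\sup h=\|h\|_\infty=1$. By the Duffin-Schaeffer inequality $h'^2+\delta^2h^2\le\delta^2$ \cite[Section 11.4]{Boas}, the function $\arccos h$ is Lipschitz with constant $\delta$. Given $0<\eta<a$, choose $x_0$ with $\arccos h(x_0)\le\eta$. Let $\omega:=\arg(1+qe^{i\delta})\in[0,\delta]$ and $x:=x_0-\omega/\delta$. Then
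$$
h(x)+qh(x+1)\ge\cos(\omega+\eta)+q\cos(\delta-\omega+\eta).
$$
Letting $\eta\to0$ gives $\|h+qh(\cdot+1)\|_\infty\ge|1+qe^{i\delta}|$, as required.
\end{proof}

Up to the end of the proof of Theorem \ref{Dec}, limits are taken along an arbitrary sequence of triples $(n,r,t)$ such that
\begin{equation}\label{seq}
n\to\infty,\qquad r\to\infty,\qquad t\in(0,1),\qquad q:=e^{-n/r^2}\to q_0\in[0,1].
\end{equation}
For a function $v$, put $v_+(x):=(-1)^nv(x-n-1)$ and $v_-(x):=(-1)^nv(-n-x)$. Let $\kappa:=\kappa_{q_0}/\Lambda_p(q_0)$ and $V_\pm f:=\int f\kappa_\pm$. Both $V_+$ and $V_-$ have norm $1$ on $\cB^p_\delta$.

\begin{lemma}\label{LemE2}
Along (\ref{seq}), uniformly on the unit ball of $\cB^p_\delta$,
$$
(E_2f)(t)=\sin(\pi t)\big[\beta_+V_+f+\beta_-V_-f+o(\beta_++\beta_-)\big].
$$
\end{lemma}
\begin{proof}
Let $x$ be $x_+$ or $x_-$, and put $\rho_k:=G(x+k)/G(x)$. The unit ball is invariant under translations and reflections. By (\ref{E2}) and Lemma \ref{LemL}, it is therefore enough to prove that $\sum_{k\ge0}(-1)^kd_kf(k)\to0$ uniformly on it, where $d_k:=\rho_k-q^k$.

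By (F2), $f=h+2h(\cdot+1)+h(\cdot+2)$ with $\|h\|_\infty\le C\|f\|_p$. Write $\Delta^2d_k:=d_k-2d_{k+1}+d_{k+2}$. Since $(d_k)$ is summable and $d_0=0$,
\begin{equation}\label{parts}
\sum_{k\ge0}(-1)^kd_kf(k)=-d_1h(1)+\sum_{k\ge0}(-1)^k(\Delta^2d_k)\,h(k+2).
\end{equation}
For each fixed $k$,
$$
\rho_k=\frac x{x+k}\,q^k\exp\Big(-\frac{2(x-n)k+k^2}{2r^2}\Big)\to q_0^k.
$$
So $d_1\to0$ and $\Delta^2\rho_k\to(1-q_0)^2q_0^k$. Since $G''(s)=(s^2r^{-4}+r^{-2}+2s^{-2})G(s)>0$ for $s>0$, we have $\Delta^2\rho_k\ge0$. Moreover,
$$
\sum_{k\ge0}\Delta^2\rho_k=1-\rho_1\to1-q_0=\sum_{k\ge0}(1-q_0)^2q_0^k,
$$
where the last equality also holds for $q_0=1$. By Scheff\'e's lemma, $(\Delta^2\rho_k)$ converges in $\ell^1$. By the same argument, $(\Delta^2q^k)$ converges in $\ell^1$ to the same limit. Hence $\sum_k|\Delta^2d_k|\to0$, and (\ref{parts}) tends to zero uniformly.
\end{proof}

The main step is to compute the norm of a linear combination of $U$, $V_+$ and $V_-$. To separate $U$ from the other two while staying in $H^p$, we use the analytic cutoff
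$$
b(z):=\frac{z-n}{z-n+ir}\cdot\frac{z+n}{z+n+ir}.
$$
It satisfies $|b|\le1$ for $\im z\ge0$, $b(\pm n)=0$, $|b'|\le2/r$ on $\bR$, and $|1-b(t+iy)|\le2r/y\to0$. Applying (\ref{Hardy}) to $e^{i\delta z}f(z)$ and to $b(z)e^{i\delta z}f(z)$, we get
\begin{equation}\label{Ub}
Uf=2\gamma_p\int fP^{1/p'}\im(be^{i\Phi})+O(r^{-1}\|f\|_p)\quad\mbox{for real }f\in\cB^p_\delta.
\end{equation}

Let $\bT:=\bR/2\pi\bZ$, with norms $\|\cdot\|_{s,\bT}$ taken with respect to $d\theta/2\pi$. For every continuous function $\Theta$ on $\{|\zeta|\le1\}\times\bT$,
\begin{equation}\label{mean}
\int P(x)\,\Theta(b(x),\Phi(x))\,dx\to\frac1{2\pi}\int_0^{2\pi}\Theta(1,\theta)\,d\theta.
\end{equation}
Indeed, $\int P|1-b|^2\le2-2\re b(t+iy)\to0$, so by uniform continuity we may replace $b$ by $1$. It then suffices to show that $\int Pe^{ik\Phi}\to0$ for integers $k\ne0$. This is the Riemann-Lebesgue lemma after the substitution $x=t+ys$.

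For $\psi\in C(\bT)$, define a continuous function on the complex plane by $\psi^*(\rho e^{i\theta}):=\rho\,\psi(\theta)$, $\rho\ge0$.

\begin{lemma}\label{LemSep}
Fix $1\le s\le\infty$, $\psi\in C(\bT)$, $v\in L^s\cap C_0$, $w\in L^{s'}\cap C_0$ and $\mu=(\mu_0,\mu_+,\mu_-)\in\bR^3$. Let $u$ be $P^{1/s}\psi^*(be^{i\Phi})$ or $P^{1/s}\psi^*(\bar be^{i\Phi})$. Then, along (\ref{seq}), $\int uw_\pm\to0$ and
$$
\limsup\|\mu_0u+\mu_+v_++\mu_-v_-\|_s\le|\mu|_s\max\{\|\psi\|_{s,\bT},\|v\|_s\}.
$$
\end{lemma}
\begin{proof}
We have $\limsup\|u\|_s\le\|\psi\|_{s,\bT}$. This is clear for $s=\infty$ and follows from (\ref{mean}) otherwise. Restricting $v$ and $w$ to a long interval changes them arbitrarily little in $L^s$ and $L^{s'}$, so we may assume that both vanish outside $[-R,R]$. Then $v_\pm$ and $w_\pm$ vanish outside $I:=\{x:||x|-n|\le R+1\}$. On $I$ we have $|b|\le2(R+1)/r$, so $u\to0$ uniformly there. As $I$ has bounded measure, the first claim follows. For the second, we may set $u$ to zero on $I$ at a cost $o(1)$ in $L^s$. The three functions then have disjoint supports for large $n$.
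\end{proof}

\begin{theorem}\label{Dec}
Fix $\lambda=(\lambda_0,\lambda_+,\lambda_-)\in[0,\infty)^3$. Along (\ref{seq}), the norm of $T:=\lambda_0U+\lambda_+V_++\lambda_-V_-$ on the real functions in $\cB^p_\delta$ tends to $|\lambda|_{p'}$.
\end{theorem}
\begin{proof}
Fix $0<\varepsilon<1$.

{\it Upper bound.} We represent each functional by a kernel whose $L^{p'}$ norm is nearly $1$, and begin with $V_\pm$. Let $X:=L^{p'}$ if $p>1$ and $X:=C_0$ if $p=1$. Let $Z$ consist of the Schwartz functions whose Fourier transform has compact support disjoint from $[-\delta,\delta]$. The annihilator of $Z$ in $X^*$ is $\cB^p_\delta$; for $p=1$, note that a finite measure with compactly supported Fourier transform has a continuous density. By the Hahn-Banach theorem, the distance from $\kappa$ to $Z$ in $X$ is $1$. So there is a Schwartz function $v$, independent of $(n,r,t)$, with $\|v\|_{p'}\le1+\varepsilon$ and $V_\pm f=\int fv_\pm$ on $\cB^p_\delta$.

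For $U$, we add to $\sin\Phi$ higher harmonics, which functions of bandwidth $\delta$ almost annihilate. If $p<\infty$, let $\psi_0(\theta):=\gamma_p^{1-p}|\sin\theta|^{p-1}\sgn\sin\theta$. If $p=\infty$, let $\psi_0\,d\theta$ be the measure with masses $\pm\pi$ at $\pm\pi/2$. In both cases $\psi_0$ is odd, has norm $1$ in $L^{p'}(\bT)$ (in total variation if $p=\infty$), and has first sine coefficient $2\gamma_p$. Its Fej\'er mean of degree $m\ge1/\varepsilon$, multiplied by $1+1/m$, is a trigonometric polynomial
$$
\psi(\theta)=2\gamma_p\sin\theta+\sum_{2\le|k|\le m}c_ke^{ik\theta},\qquad\|\psi\|_{p',\bT}\le1+\varepsilon.
$$
Put $u:=P^{1/p'}\psi^*(be^{i\Phi})$. Then
$$
u=2\gamma_pP^{1/p'}\im(be^{i\Phi})+\sum_{2\le|k|\le m}c_ke^{ik\delta x}w_k,\qquad w_k:=P^{1/p'}|b|\,(b/|b|)^ke^{ik(at-\vartheta)},
$$
where $w_k(\pm n):=0$. Each $w_k$ is continuous, and smooth away from $\pm n$. The derivative of $|b|(b/|b|)^k$ has modulus at most $|k||b'|$. Hence $|w_k'|\le C|k|r^{-1}P^{1/p'}$ for $r\ge1$.

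For $|k|\ge2$, the function $\xi+k\delta$ has no zero on $[-\delta,\delta]$. By (F2), $fe^{ik\delta x}=(f_ke^{ik\delta x})'$ with $f_k\in\cB^p_\delta$ and $\|f_k\|_p\le C_k\|f\|_p$. Integration by parts gives
$$
\Big|\int fe^{ik\delta x}w_k\Big|\le\|f_k\|_p\|w_k'\|_{p'}=O(r^{-1}\|f\|_p).
$$
There are no boundary terms, since $f_k\in C_0$ if $p<\infty$ and $w_k\in C_0$ if $p=\infty$. Together with (\ref{Ub}), this shows that
$$
Tf=\int f\,(\lambda_0u+\lambda_+v_++\lambda_-v_-)+o(1)\|f\|_p
$$
uniformly for real $f\in\cB^p_\delta$. H\"older's inequality and Lemma \ref{LemSep} with $s=p'$ yield $\limsup\|T\|\le(1+\varepsilon)|\lambda|_{p'}$.

{\it Lower bound.} Choose a real $h\in\cB^p_\delta\cap C_0$ with $\|h\|_p\le1$ and $\int h\kappa>1-\varepsilon$. For $p<\infty$, membership in $C_0$ is automatic. For $p=\infty$, it is achieved by passing to $h((1-\eta)x)\frac{\sin\eta\delta x}{\eta\delta x}$ with $\eta>0$ small and using dominated convergence.

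To obtain a nearly extremal function for $U$, consider
$$
J(z):=(\pi y)^{-1/p}\big(1-i(z-t)/y\big)^{-2/p}\,b(z)\in H^p.
$$
On $\bR$ we have $J=P^{1/p}e^{i\vartheta}b$, so $\|J'\|_p=O(1/r)$. Fix a Schwartz function $\phi$ with $\int\phi=1$ and $\supp\hat\phi\subseteq[-\delta,\delta]$, and put $\tilde J:=\int J(\cdot-s)\phi(s)ds$. By (F3), the Fourier transform of $\tilde J$ is supported in $[0,\delta]$. Also $\|\tilde J-J\|_p\le\|J'\|_p\int|s\phi(s)|ds\to0$. Therefore
$$
f_0:=-\gamma_p^{-1}\im\big(e^{-i(\delta x+at)}\tilde J\big)\in\cB^p_\delta,\qquad\big\|f_0-\gamma_p^{-1}P^{1/p}\im(\bar be^{i\Phi})\big\|_p\to0.
$$
By (\ref{mean}),
$$
Uf_0=2\int P\im(\bar be^{i\Phi})\sin\Phi+o(1)\to1.
$$
We also have $V_+h_+=V_-h_-=\int h\kappa>1-\varepsilon$.

All the mixed terms vanish in the limit. Lemma \ref{LemSep} with $s=p$ and $w=\kappa$ gives $V_\pm f_0\to0$. The same lemma with $s=p'$ and $w=h$, combined with (\ref{Ub}), gives $Uh_\pm\to0$. Lastly $V_\pm h_\mp\to0$, because $h\in C_0$ and $\kappa\in L^1$.

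Choose $\mu\in[0,\infty)^3$ with $|\mu|_p=1$ and $\lambda\cdot\mu=|\lambda|_{p'}$, and let $f:=\mu_0f_0+\mu_+h_++\mu_-h_-$. Then $\liminf Tf\ge(1-\varepsilon)|\lambda|_{p'}$. Lemma \ref{LemSep} with $s=p$ and $\psi=\gamma_p^{-1}\sin$ gives $\limsup\|f\|_p\le1$. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{Main}:}
Suppose that (\ref{asym}) fails. Then there is a sequence of triples with $\min\{n,r\}\to\infty$ along which the ratio of its two sides stays away from $1$. Let $\ell:=|(\alpha_p(r),\beta_+,\beta_-)|_{p'}$. After passing to a subsequence, (\ref{seq}) holds and $(\alpha_p(r),\beta_+,\beta_-)/\ell\to\lambda$ with $|\lambda|_{p'}=1$. By Lemmas \ref{LemE1} and \ref{LemE2},
$$
\frac{f(t)-(S_{n,r}f)(t)}{\ell\sin\pi t}=\lambda_0Uf+\lambda_+V_+f+\lambda_-V_-f+o(1)
$$
uniformly for real $f$ in the unit ball. By Theorem \ref{Dec} the ratio tends to $1$, a contradiction.

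To prove (\ref{order}), choose $R\ge1$ such that the ratio of the two sides of (\ref{asym}) lies in $[\frac12,2]$ whenever $\min\{n,r\}\ge R$. In this range the upper bound follows from $x_\pm\ge n$ and $\Lambda_p\asymp1$. Taking $t=\frac12$ gives $\alpha_p(r)+g(N)/n\le C\cE_p(n,r)$. If $n\le2\pi r^2$, then $g(n)\le e^{\pi+1/8}g(N)$. Otherwise $g(n)\le e^{-2\pi^2r^2}\le C\alpha_p(r)$. The lower bound follows in both cases.

Now let $\min\{n,r\}<R$. The right side of (\ref{order}) is then $\asymp1$. We have $(S_{n,r}f)(t)=\sum_j\omega_jf(j)$ with $|\omega_j|\le C_Re^{-|j|}$, so $\cE_p(n,r)\le C$ by (F1). The sequences obeying this bound form a compact subset of $\ell^1$, and the norm of $f\mapsto f(\frac12)-\sum_j\omega_jf(j)$ is a continuous function of $\omega\in\ell^1$. If this norm vanished, testing with $\hat f\in C_c^\infty(-\delta,\delta)$ would give $e^{i\xi/2}=\sum_j\omega_je^{ij\xi}$ on $(-\delta,\delta)$. By analyticity the identity would hold on $\bR$, which is impossible because $e^{i\xi/2}$ is not $2\pi$-periodic. The norm thus has a positive minimum on the compact set, and $\cE_p(n,r)\asymp1$.\hfill$\Box$

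\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{Opt}:}
Let $\sigma_n\to\sigma$. Write $ar_n^2=N+s$ and $t=\frac12+\tau$. Then $as=(\frac12-\frac1p)\log n+\sigma_n$, $e^{-n/r_n^2}\to e^{-a}$ and $x_\pm=N\mp\tau$. Uniformly in $\tau$,
$$
\frac{x_\pm^2}{2r_n^2}=\frac a2(N-s\mp2\tau)+\frac{a(s\pm\tau)^2}{2(N+s)}=\frac a2(N-s\mp2\tau)+o(1).
$$
Substitution in (\ref{ab}) gives $\alpha_p(r_n)\sim Ae^{-\sigma/2}\varrho_n$ and $\beta_\pm\sim Be^{\sigma/2\pm a\tau}\varrho_n$. By (\ref{asym}), $\cE_p(n,r_n)/\varrho_n\to\Psi(\sigma)$.

The first term of (\ref{order}) decreases in $r$ and the second increases. Fix $K>0$. By the same computation, the first term at $\sigma_n=-K$ and the second at $\sigma_n=K$ both exceed $ce^{K/2}\varrho_n$ for large $n$, with $c>0$ independent of $K$. Hence $\cE_p(n,r_n)/\varrho_n\to\infty$ if $|\sigma_n|\to\infty$.

For $|\tau|<\frac12$, the expression maximized in $\Psi$ is strictly convex in $\sigma$, because all three coordinates are positive and strictly convex. The maximum is attained at such a $\tau$, so $\Psi$ is strictly convex. It tends to $\infty$ as $|\sigma|\to\infty$, and so has a unique minimizer $\sigma_*$. The two limits above also hold along subsequences. Thus every sequence $r_n$ satisfies $\liminf\cE_p(n,r_n)/\varrho_n\ge\Psi(\sigma_*)$, and the quotient converges to $\Psi(\sigma_*)$ exactly when $\sigma_n\to\sigma_*$. This gives the asymptotics of the infimum.

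Finally, let $p'a^2\le2\pi^2$. Put $X:=(Ae^{-\sigma/2})^{p'}$ and $Y:=2(Be^{\sigma/2})^{p'}$, so that
$$
\Psi(\sigma)=\max_{|\tau|\le1/2}\cos(\pi\tau)\big(X+Y\cosh(p'a\tau)\big)^{1/p'}\ge(X+Y)^{1/p'}.
$$
If $Y\le X$, then
$$
X+Y\cosh(p'a\tau)\le(X+Y)\cosh^2(p'a\tau/2)\le(X+Y)e^{(p'a\tau)^2/4}.
$$
Since $\cos\pi\tau\le e^{-\pi^2\tau^2/2}$, we conclude that
\begin{equation}\label{mid}
\Psi(\sigma)=(X+Y)^{1/p'}\quad\mbox{whenever }Y\le X.
\end{equation}
The product $XY=2(AB)^{p'}$ does not depend on $\sigma$, so $X+Y$ is smallest when $X=Y$. This proves (\ref{closed}).\hfill$\Box$

\vspace{2ex}
\noindent{\bf Proof of Corollary \ref{Cor}:}
By Lemma \ref{LemL}, we have $A=1/(\pi\sqrt a)$ and $2B^2=DA^2$ for $p=2$, while $A=\sqrt{2/(\pi a)}$ and $B=1/(\pi M)$ for $p=\infty$. The optimal errors and variances now follow from (\ref{closed}). For $p=2$ and $r_n^2=(n-k)/a$ we have $\sigma_n=-(k+\frac12)a$. The arctangent in $D$ is at most $\pi/4$, so $D\le ae^a/(2\sinh a)<e^a$. Hence $\sigma_n<-\frac12\log D=\sigma_*$. This proves the last assertion and shows that (\ref{mid}) applies, which gives (\ref{classical}).\hfill$\Box$

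\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{Expl}:}
Let $K_l(\xi):=e^{-it\xi}(E_le^{i\xi\,\cdot})(t)$ for $l=1,2$. By Fourier inversion and Plancherel's theorem,
\begin{equation}\label{Planch}
\cE_2(n,r,t)^2=\frac1{2\pi}\int_{-\delta}^\delta|K_1(\xi)+K_2(\xi)|^2d\xi.
\end{equation}
Let $Q(x):=\frac1{\sqrt{2\pi}}\int_x^\infty e^{-s^2/2}ds$. We use the Mills ratio bounds \cite{Gordon}
\begin{equation}\label{Mills}
\frac1{x+1/x}\le\sqrt{2\pi}\,e^{x^2/2}Q(x)=\int_0^\infty e^{-xs-s^2/2}ds\le\frac1x,\quad x>0.
\end{equation}
The function $W(\eta):=\int\sinc(x)g(x)e^{-ix\eta}dx=Q((\eta-\pi)r)-Q((\eta+\pi)r)$ is positive, even and decreasing in $|\eta|$. Telescoping gives $\sum_{m\in\bZ}W(\xi+2\pi m)=1$ and $\sum_{m\ge1}W(2\pi m\pm\xi)=Q((\pi\pm\xi)r)$. By Poisson summation,
\begin{equation}\label{K1}
K_1(\xi)=\sum_{m\ne0}(1-e^{2\pi imt})W(\xi+2\pi m).
\end{equation}
For $K_2$ we sum by parts, in the manner of Brown's bound for the unregularized series \cite{Brown}. The partial sums of $\sum_k(-e^{\pm i\xi})^k$ have modulus at most $1/\cos(\xi/2)$, and $G$ decreases to $0$. So (\ref{E2}) gives
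\begin{equation}\label{K2}
|K_2(\xi)|\le\frac{G(x_+)+G(x_-)}{\pi\cos(\xi/2)},\quad|\xi|\le\delta.
\end{equation}

By (\ref{K1}) and (\ref{Mills}), for $|\xi|\le\delta$,
$$
|K_1(\xi)|\le2Q((\pi-\xi)r)+2Q((\pi+\xi)r)\le\sqrt{\frac2\pi}\,\frac{e^{-a^2r^2/2}}{ar}\big(e^{-y(\delta-\xi)}+e^{-y(\delta+\xi)}\big).
$$
Since $\nu=2\delta y$ and $x_\pm\ge n$, this estimate and (\ref{K2}) give
$$
\frac1{2\pi}\int_{-\delta}^\delta|K_1|^2\le(1+2\nu e^{-\nu})\alpha_2(r)^2,\qquad\frac1{2\pi}\int_{-\delta}^\delta|K_2|^2\le\Big(\frac2\pi\Big)^3G(n)^2\tan\frac\delta2.
$$
This proves (\ref{up}). The bound for $r^2=n/a$ follows from $\nu e^{-\nu}\le1/e$, $\tan(\delta/2)\le2/a$ and $\pi^{-1}\sqrt{1+2/e}+4\pi^{-3/2}<1.14$.

For the lower bound take $t=\frac12$, so that $K_1$ and $K_2$ are real and even. Let $0\le\xi\le\delta$. As $W(2\pi m+\xi)\ge W(2\pi(m+1)-\xi)$ for $m\ge1$, formula (\ref{K1}) yields
$$
K_1(\xi)=2\sum_{m\ge1,\ m\ {\rm odd}}\big[W(2\pi m-\xi)+W(2\pi m+\xi)\big]\ge2Q((\pi-\xi)r).
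$$
Put $x:=ar$ and $\mu:=2x+1/x$. For $s\ge0$ we have $x+s+\frac1{x+s}\le(x+\frac1x)e^{s/x}$. By (\ref{Mills}) and the substitution $s=rv$,
$$
\int_0^\delta K_1(\delta-v)e^{-yv}dv\ge\frac{2e^{-x^2/2}}{\sqrt{2\pi}\,r(x+1/x)}\int_0^{\delta r}e^{-\mu s-s^2/2}ds\ge\frac{(1-e^{-\nu})e^{-x^2/2}}{\sqrt{2\pi}\,r(x+1/x)^2}.
$$
In the last step we used two facts. The integral of $e^{-\mu s-s^2/2}$ over $(\delta r,\infty)$ is at most $e^{-\mu\delta r}\le e^{-\nu}$ times that over $(0,\infty)$, and the latter is at least $1/(\mu+1/\mu)\ge1/(2x+2/x)$. Next, by (\ref{K2}),
$$
\int_0^\delta|K_2(\delta-v)|e^{-yv}dv\le\frac{2G(N)(1-e^{-\nu})}{\pi y\cos(\delta/2)}.
$$
Finally, (\ref{Planch}) and the Cauchy-Schwarz inequality give
$$
\cE_2(n,r)\ge\Big(\frac{2y}{\pi(1-e^{-\nu})}\Big)^{1/2}\int_0^\delta(K_1+K_2)(\delta-v)\,e^{-yv}dv.
$$
Inserting the two preceding estimates proves (\ref{low}).\hfill$\Box$

\section{Numerical comparison}

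We take the parameters used in \cite[Section 3]{Lin}, namely $\delta=\pi/4$ and $r^2=(n-1)/a$. Table \ref{Tab} lists the bounds for $\cE_2(n,r)$ reported there, to three digits, together with the values of (\ref{low}) and (\ref{up}), rounded outward. The entries are evaluations of closed formulas, not simulations. In these cases the bounds of \cite{Lin} differ by factors of about $180$ to $270$, whereas those of Theorem \ref{Expl} differ by a factor of at most $1.3$.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$n$ & lower bound in \cite{Lin} & lower bound (\ref{low}) & upper bound (\ref{up}) & upper bound in \cite{Lin}\\ \hline
7 & 7.58e-07 & 2.51e-05 & 3.26e-05 & 1.36e-04\\ \hline
13 & 3.57e-10 & 1.14e-08 & 1.41e-08 & 7.48e-08\\ \hline
19 & 2.08e-13 & 6.68e-12 & 8.06e-12 & 4.96e-11\\ \hline
25 & 1.32e-16 & 4.32e-15 & 5.17e-15 & 3.55e-14\\ \hline
\end{tabular}
\caption{Bounds for the worst-case error $\cE_2(n,r)$ with $\delta=\pi/4$ and $r^2=(n-1)/a$.}\label{Tab}
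\end{table}

{\small
\begin{thebibliography}{30}
\bibitem{Boas} R. P. Boas (1954). {\it Entire Functions}. New York: Academic Press.
\bibitem{Brown} J. L. Brown, Jr. (1969). Bounds for truncation error in sampling expansions of band-limited signals. {\it IEEE Trans. Inform. Theory} 15:440--444.
\bibitem{CZ19} L. Chen and H. Zhang (2019). Sharp exponential bounds for the Gaussian regularized Whittaker-Kotelnikov-Shannon sampling series. {\it J. Approx. Theory} 245:73--82.
\bibitem{CZ26} L. Chen and H. Zhang. Optimal sampling windows for bandlimited signals. arXiv:2612.42139.
\bibitem{Garnett} J. B. Garnett (1981). {\it Bounded Analytic Functions}. New York: Academic Press.
\bibitem{Gordon} R. D. Gordon (1941). Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument. {\it Ann. Math. Statist.} 12:364--366.
\bibitem{HZ} W. Huang and H. Zhang. Sharp rates for optimal recovery of bandlimited functions from localized oversampling. arXiv:2611.11461.
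\bibitem{KPT} M. Kircheis, D. Potts, and M. Tasche. Some remarks on regularized Shannon sampling formulas. arXiv:2407.16401.
\bibitem{Lin} R. Lin. An optimal convergence rate for the Gaussian regularized Shannon sampling series. arXiv:1711.04909.
\bibitem{LinZhang} R. Lin and H. Zhang (2017). Convergence analysis of the Gaussian regularized Shannon sampling series. {\it Numer. Funct. Anal. Optim.} 38:224--247.
\bibitem{MXZ} C. A. Micchelli, Y. Xu, and H. Zhang (2009). Optimal learning of bandlimited functions from localized sampling. {\it J. Complexity} 25:85--114.
\bibitem{Qian} L. Qian (2003). On the regularized Whittaker-Kotel'nikov-Shannon sampling formula. {\it Proc. Amer. Math. Soc.} 131:1169--1176.
\bibitem{SS} G. Schmeisser and F. Stenger (2007). Sinc approximation with a Gaussian multiplier. {\it Sampl. Theory Signal Image Process.} 6:199--221.
\bibitem{Shannon} C. E. Shannon (1949). Communication in the presence of noise. {\it Proc. IRE} 37:10--21.
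\bibitem{TSM} K. Tanaka, M. Sugihara, and K. Murota (2008). Complex-analytic approach to the sinc-Gauss sampling formula. {\it Japan J. Indust. Appl. Math.} 25:209--231.
\bibitem{Wei} G. W. Wei (1998). Quasi wavelets and quasi interpolating wavelets. {\it Chem. Phys. Lett.} 296:215--222.
\end{thebibliography}
}

\end{document}
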